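# A Short Proof of the Hu–Shing Theorem on Matrix Chain Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Shing showed that an optimum order for multiplying a chain of $n-1$ matrices can be found in $O(n\log n)$ time and $O(n)$ space, when arithmetic operations and comparisons have unit cost. We give a short proof whose only outside ingredient is a standard meldable heap. One exchange argument supplies the structure of an optimum order, and one identity proves that a single heap loop evaluates the resulting recurrence. Equal dimensions need no separate treatment. As in the original theorem, the output is the lexicographically smallest optimum solution.

## 1. Introduction

We wish to evaluate

$$M=M_1M_2\cdots M_{n-1},\qquad n\ge 3, \tag{1}$$

where $M_i$ has $w_i$ rows and $w_{i+1}$ columns. The product of a $p\times q$ and a $q\times r$ matrix is charged $pqr$ operations, and we seek a parenthesization of (1) with the least total charge.

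Dynamic programming solves this problem in $O(n^3)$ time [1]. Hu and Shing [3] recast it as a problem about polygons and obtained an $O(n\log n)$ algorithm. Further variants are due to Ramanan [6] and to Wang, Zhu and Tian [8]. Schwartz and Weiss [7] found and repaired an error in the published proof of Hu and Shing. Yao [9] sketched a much simpler algorithm that takes $O(n^2)$ time. Le and Gusfield [5], who found the accounts of the $O(n\log n)$ bound incomplete and hard to follow, gave a full proof of Yao's quadratic bound.

Here we prove the $O(n\log n)$ theorem in four short lemmas. Two steps are simpler than in [3] and [5].

* Both papers prove the basic structural theorem by induction, with cases according to which vertices have degree two. We use one exchange and one inequality (Lemma 1).
* The algorithm of [3] interleaves deletion and condensation of arcs. Its proof uses horizontal and vertical arcs and the relations of son, ceiling and floor. We use a single loop and verify it by an algebraic identity that does not involve partitions (Lemma 3).

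Much of the framework is inherited. The polygon model, the lexicographic convention, the stack sweep and the use of thresholds kept in leftist heaps come from [3]. So does the idea of comparing a strip of triangles with a fan (Part II, Lemma 9 of the report). Lemma 2 is Yao's recurrence, as presented in [5], with ties included. Storing a piecewise linear function as a heap of breakpoints is folklore, and the merging of ratios resembles Horn's scheduling rule [2]. The comparisons above are with the report version of [3] and with [5]; the full texts of [6]–[9] were not consulted. No result of any of these papers is assumed.

Section 2 derives the recurrence, and Section 3 evaluates it and proves the theorem. Section 4 shows that the same algorithm also attains the linear bound of [3] for monotone polygons.

## 2. Optimum partitions of a polygon

Take a convex polygon with vertices $1,\dots,n$ in clockwise order, and give vertex $i$ the weight $w_i>0$. A *partition* divides the polygon into triangles by $n-3$ noncrossing diagonals, called *arcs*. A triangle $ikj$ costs $w_iw_kw_j$, and a partition costs the sum over its triangles. Two vertices are *joined* if they are the ends of a side or an arc.

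For $i<j$, let the segment $ij$ stand for $M_i\cdots M_{j-1}$. A triangle $ikj$ with $i<k<j$ then stands for multiplying the products $ik$ and $kj$, and has the same cost. Applied recursively from the side $1n$, this gives a cost-preserving bijection between partitions and parenthesizations. A bucket sort of the triangles by $j-i$ yields an order of evaluation in $O(n)$ time. It therefore suffices to find a cheapest partition.

We resolve ties as in [3]. Choose a vertex $V_1$ of least weight. Order the vertices by weight, and those of equal weight by clockwise position starting at $V_1$. Denote this total order by $\prec$. The words *smaller* and *larger*, applied to vertices, refer to it, and $V_2$ is the second smallest vertex.

Arcs are compared by their smaller ends, and then by their larger ends. A partition $P$ *precedes* a partition $P'$ if the least arc belonging to exactly one of them belongs to $P$. This is the lexicographic order on sorted lists of arcs. The *$\ell$-optimum* partition is the first among those of minimum cost.

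These definitions also apply to the subpolygon spanned by any three or more vertices, with the order $\prec$ inherited. We use the following observation.

> $(*)$ If some triangles of an $\ell$-optimum partition make up a subpolygon, they form the $\ell$-optimum partition of that subpolygon.

Indeed, substituting a cheaper partition of the subpolygon, or an equally cheap earlier one, would improve the whole partition in the same sense.

**Lemma 1.** *Let $z$ be the smallest vertex of a polygon or subpolygon, and let $P$ be its $\ell$-optimum partition. If a vertex $y\ne z$ is not joined to $z$ in $P$, then $P$ contains a triangle $zpq$ with $p\prec y$ and $q\prec y$.*

*Proof.* The segment $zy$ passes through a sequence of at least two triangles of $P$. Call the first $zpq$ and the last $yrs$. The union of the sequence is a subpolygon $S$. Its sides are $zp,zq,yr,ys$ and one side from each intermediate triangle.

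Repartition $S$ by joining $z$ to all its other vertices. Each intermediate triangle is replaced by the triangle on the same side of $S$ with third vertex $z$, which costs no more. The triangles $zpq$ and $yrs$ are replaced by $zyr$ and $zys$. The total saving is thus at least

$$
\begin{aligned}
&w_zw_pw_q+w_yw_rw_s-w_zw_yw_r-w_zw_yw_s\\
&\qquad=w_z(w_pw_q-w_zw_y)+w_y(w_r-w_z)(w_s-w_z).
\end{aligned}\tag{2}
$$

Suppose that $p$ or $q$ is larger than $y$. Then $w_pw_q\ge w_zw_y$, so (2) is nonnegative. Every new arc has $z$ as an end, and no removed arc does. Hence the new partition costs no more than $P$ and precedes it, a contradiction. ∎

**Corollary 1.** *In the $\ell$-optimum partition, the smallest vertex is joined to the second and third smallest. If there is a fourth smallest vertex and it is not joined to the smallest, then the three smallest form a triangle of the partition.*

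*Proof.* In Lemma 1, $z,p,q$ are three distinct vertices smaller than $y$. ∎

A *bridge* is a path along the boundary of the polygon, with two distinct ends, whose inner vertices are all larger than both ends. A bridge with no inner vertex is *trivial*.

**Whenever a bridge $e$ is under discussion, its ends are called $u\prec v$.** If $e$ is nontrivial, $k$ denotes its smallest inner vertex. This vertex cuts $e$ into two bridges, its *children*: $e'$ with ends $u,k$, and $e''$ with ends $v,k$.

The two boundary paths between $V_1$ and $V_2$ are bridges, which we call $e_1$ and $e_2$. They are the roots of two binary trees. Together these trees have the $n$ sides as leaves, and so contain $n-2$ nontrivial bridges.

An *apex* of $e$ is any vertex $z\prec u$. It lies off the path $e$, and is also an apex of any child of $e$. Let $P(e)$ be the $\ell$-optimum partition of the subpolygon spanned by $e$, and $P(z,e)$ that of the subpolygon spanned by $z$ and $e$. We regard these as sets of triangles, with costs $C(e)$ and $C(z,e)$. For a trivial bridge, $P(e)=\varnothing$ by convention, and $P(z,e)=\{zuv\}$.

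**Lemma 2.** *The $\ell$-optimum partition of the whole polygon is $P(e_1)\cup P(e_2)$. For a nontrivial bridge $e$,*

$$P(e)=P(e')\cup P(u,e''). \tag{3}$$

*For each apex $z$ of such a bridge, $P(z,e)$ is the cheaper of*

$$\{zuv\}\cup P(e) \tag{4a}$$

*and*

$$P(z,e')\cup P(z,e''), \tag{4b}$$

*and it is (4b) if their costs are equal.*

*Proof.* In each case Corollary 1 provides a segment along which to cut, and $(*)$ identifies the pieces. In the whole polygon, $V_1$ is joined to $V_2$. In the subpolygon spanned by $e$, the three smallest vertices are $u\prec v\prec k$, so $u$ is joined to $k$. This gives (3). If either segment is a side, the piece cut off is empty.

In the subpolygon spanned by $z$ and $e$, the four smallest vertices are $z\prec u\prec v\prec k$. Thus $P(z,e)$ contains the triangle $zuv$ or the arc $zk$, and equals (4a) or (4b) accordingly. Both are partitions of this subpolygon. The second precedes the first, since only the second has an arc at $z$. ∎

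## 3. The algorithm

It remains to choose between (4a) and (4b). We shall compute one number $t_e$ for each nontrivial bridge, such that (4a) is the right choice exactly when $w_z>t_e$. These numbers play the part of the supporting weights of [3].

An *item* is a pair $(c,d)$ of positive numbers, and its *key* is $c/d$. A multiset $H$ of items represents the function

$$H(x)=\sum_{(c,d)\in H}\min(c,\,dx),\qquad x\ge0 .$$

An item contributes $dx$ when $x$ is at most its key, and $c$ when $x$ is at least its key. Taking the union of multisets adds their functions.

Each bridge $e$ receives a multiset $H_e$, which is empty if $e$ is trivial. For nontrivial $e$, put

$$c_0=w_uw_vw_k,\qquad d_0=w_uw_k+w_vw_k-w_uw_v .$$

Since $w_k\ge w_v$, we have $d_0\ge w_vw_k>0$, and hence $c_0/d_0\le w_u$.

**Procedure THRESHOLD$(e)$**

*Input:* a nontrivial bridge $e$ and the multisets $H_{e'},H_{e''}$.

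*Output:* the number $t_e$ and the multiset $H_e$.

*Step 1.* Set $H:=H_{e'}\uplus H_{e''}$ and $(c,d):=(c_0,d_0)$.

*Step 2.* While $H$ has a key greater than $c/d$, remove an item $(\gamma,\delta)$ of largest key and set

$$c:=c+\min(\gamma,\,\delta w_u),\qquad d:=d+\delta .$$

*Step 3.* Set $t_e:=c/d$ and $H_e:=H\uplus\{(c,d)\}$.

**Algorithm**

*Input:* the positive weights $w_1,\dots,w_n$.

*Output:* the triangles of the $\ell$-optimum partition.

*Step 1.* Build the trees of bridges rooted at $e_1$ and $e_2$.

*Step 2.* Apply THRESHOLD to their nontrivial bridges, children before parents.

*Step 3.* Expand $P(e_1)\cup P(e_2)$ down to trivial bridges. Use (3) for $P(e)$. For $P(z,e)$, use (4a) if $w_z>t_e$ and (4b) otherwise.

**Example.** Take the pentagon $10,11,25,40,12$ from [3], naming its vertices by their weights.

| $u,v$ | $k$ | $(c_0,d_0)$ | final $(c,d)$ | $t_e$ (rounded) |
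|---|---|---|---|---|
| 12, 25 | 40 | (12000, 1180) | (12000, 1180) | 10.17 |
| 11, 12 | 25 | (3300, 443) | (15300, 1623) | 9.43 |
| 10, 11 | 12 | (1320, 142) | (16620, 1765) | 9.42 |

Since $10>9.43$ and $11>10.17$, Step 3 chooses (4a) twice. It returns the triangles $(10,11,12)$, $(11,12,25)$ and $(12,25,40)$, of total cost $16620$.

The next lemma describes what one call of the procedure computes.

**Lemma 3.** *For a nontrivial bridge $e$, let $G=H_{e'}\uplus H_{e''}$, and put*

$$A=c_0+G(w_u),\qquad B(x)=d_0x+G(x).$$

*Then, for all $x\ge0$,*

$$H_e(x)=\min\{A,B(x)\}, \tag{5}$$

*and $A<B(x)$ exactly when $x>t_e$. Moreover $H_e(w_u)=A$.*

*Proof.* A pass through the loop replaces $c/d$ by a weighted mean of $c/d$ and $\min(\gamma/\delta,w_u)$. So $c/d$ never exceeds $w_u$, and after each pass it is at most the key just removed. Keys are removed in nonincreasing order.

Let $(c,d)$ be the final pair. Split $G$ into the multiset $R$ of removed items and the multiset $K$ of kept items. By the preceding remarks and the stopping rule,

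$$\text{every key in }K\ \le\ t_e\ \le\ \text{every key in }R,\qquad t_e\le w_u .$$

For $x\le t_e$, each item $(\gamma,\delta)$ of $R$ contributes $\delta x$. Therefore

$$H_e(x)=dx+K(x)=d_0x+R(x)+K(x)=B(x).$$

On the range $x\ge t_e$, which includes $w_u$, the function $K(x)$ is constant. Also $c=c_0+R(w_u)$ by construction. Hence on this range

$$H_e(x)=c+K(x)=c_0+R(w_u)+K(w_u)=A .$$

In particular $B(t_e)=A$. Since $d_0>0$, the function $B$ is strictly increasing, and all the claims follow. ∎

**Lemma 4.** *For every bridge $e$ of the two trees,*

$$C(e)=H_e(w_u),$$

*and for every apex $z$ of $e$,*

$$C(z,e)=w_zw_uw_v+H_e(w_z).$$

*If $e$ is nontrivial, (4a) is strictly cheaper than (4b) exactly when $w_z>t_e$.*

*Proof.* For a trivial bridge, $H_e$ is the zero function and both formulas hold. Let $e$ be nontrivial, and assume the formulas for its children. The smaller end of $e'$ is $u$, so (3) and Lemma 3 give

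$$C(e)=H_{e'}(w_u)+w_uw_vw_k+H_{e''}(w_u)=A=H_e(w_u).$$

Thus (4a) costs $w_zw_uw_v+A$, while (4b) costs

$$w_z(w_uw_k+w_vw_k)+G(w_z)=w_zw_uw_v+B(w_z).$$

The remaining claims now follow from Lemmas 2 and 3. ∎

We store the multisets in leftist heaps [4, §5.2.3]. These use constant space per item. With at most $n$ items, they support melding two heaps, inserting an item, and finding or removing an item of largest key, each in $O(\log n)$ time.

**Theorem 1 (Hu and Shing).** *For arbitrary positive weights, the $\ell$-optimum partition of a convex $n$-gon, and hence an optimum order for (1), can be found in $O(n\log n)$ time and $O(n)$ space, with arithmetic operations and comparisons at unit cost.*

*Proof.* The algorithm is correct by Lemmas 2 and 4. We bound the work in its three steps.

Step 1 is a sweep with a stack. Push $V_1$, then visit the other vertices clockwise, and finally visit $V_1$ again. On visiting $y$, repeat the following as long as it applies, and then push $y$:

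> If the top entry $k$ has an entry $p$ immediately below it, with $y\prec k$ and $p\ne y$, pop $k$. Record the clockwise path from $p$ to $y$ as a bridge, whose children are the paths from $p$ to $k$ and from $k$ to $y$.

Until the last push, the stack increases from bottom to top. Also, the paths between consecutive entries, and from the top entry to the vertex being visited, are bridges whose trees have been built. A pop preserves this because $p\prec k$ and $y\prec k$. At the end the stack is $V_1,s,V_1$ for some vertex $s$. Both paths between $V_1$ and $s$ are bridges, so $s=V_2$. Each vertex is popped at most once, so the sweep takes $O(n)$ time.

Step 2 makes $n-2$ calls, each with one meld and one insertion. The children's heaps are consumed by the meld, since only their thresholds are needed later. Each pass through the loop permanently removes an item, so there are at most $n-2$ passes in all. This takes $O(n\log n)$ time.

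Step 3 expands each bridge at most once in the form $P(z,e)$ and at most once in the form $P(e)$, so it takes $O(n)$ time. The trees, thresholds, stacks and heaps occupy $O(n)$ space. ∎

Ratios can be compared by cross-multiplication, so no division is needed. For integer weights at most $W$, every item has $c\le nW^3$ and $d\le 2nW^2$. All computations are then exact on integers of $O(\log(nW))$ bits.

## 4. Polygons with few local maxima

A vertex is a *local maximum* if it is larger than both its neighbors. A polygon with only one local maximum is *monotone*. Hu and Shing give a separate linear-time algorithm for monotone polygons, and a bound in terms of the number of local extrema appears in [8]. Bounds of both kinds follow by looking at the shape of our heaps.

The *right spine* of a binary tree is the path from its root along right children. In a leftist heap, at every node, the right spine of the left subtree is at least as long as that of the right subtree. Two heaps are melded by merging their right spines, each node keeping its left subtree, and then exchanging subtrees where necessary. The time is linear in the lengths of the spines. The root is removed by melding its two subtrees.

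**Theorem 2.** *In the setting of Theorem 1, if the polygon has $m$ local maxima, the algorithm can be run in $O(n\log(m+1))$ time. In particular, it takes $O(n)$ time on a monotone polygon.*

*Proof.* The item inserted by THRESHOLD has a largest key, by the stopping rule. Insert it as a new root with the old heap as its left subtree. This creates a leaf only if the old heap is empty. Melding creates no leaf, because every nonleaf node has a left child and keeps it as a child. Removing the root creates none either.

The largest inner vertex of a nontrivial bridge is a local maximum, and the two children of a bridge have no inner vertex in common. By induction, the heap used for a bridge $e$ never has more leaves than there are local maxima among the inner vertices of $e$.

A leftist heap with $h\ge1$ nodes on its right spine has at least $2^{h-1}$ leaves, by induction on its size. Thus every heap has a right spine of at most $1+\log_2m$ nodes. Each of the $O(n)$ heap operations therefore takes $O(\log(m+1))$ time. ∎

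## 5. Conclusion

The Hu–Shing theorem rests on two calculations. Identity (2) shows that the $\ell$-optimum partition obeys a recurrence on the trees of bridges. Identity (5) shows that one heap loop settles the choice in that recurrence for all apexes of a bridge at once. Together they give the lexicographically smallest optimum partition, for arbitrary positive weights, with $O(n)$ heap operations.
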